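# Sharp Exponents for the Inflation of Posterior Preference Uncertainty in Latent Utility Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Utility Q-Learning certifies its uncertainty-aware policies through the posterior covariance of a patient's $d$ preference weights. One expects questionnaire answers to shrink the largest eigenvalue of this matrix. We determine how far it can grow instead. Under a known symmetric Dirichlet prior with fixed concentration $\alpha$ and log-concave response likelihoods, the expected inflation factor is at most of order $d$ for $\alpha<1$, $\sqrt d$ for $\alpha=1$, and $\log^2 d$ for $\alpha>1$. We construct logistic questionnaires, of unrestricted size and loadings, that attain these orders for all but an arbitrarily small fixed fraction of patients. The bounds match up to constants for $\alpha\ne1$ and up to $\log^2d$ for $\alpha=1$. For a single treatment decision, this determines the exponent of $d$ in the worst-case value loss of the modal and robust policies. The construction also cuts the $n$-dimensional cube into needles, most of which have length at least of order $n^{1/4}/\log n$. This answers a question of Lee and Vempala with the optimal exponent.

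## 1. Introduction

Patients with chronic conditions weigh pain, function and side effects differently, and their weights can only be inferred from what they report. Trials such as the Biomarkers for Evaluating Spine Treatments (BEST) study therefore collect comparisons, rankings and satisfaction ratings. A recommendation based on these answers should account for the uncertainty that they leave.

Butler et al. (2018) brought latent preferences into the estimation of treatment rules. Zitovsky et al. (2023) developed a multi-stage method, Latent Utility Q-Learning (LUQ-Learning), with modal and robust variants. Their Corollaries 4.4 and 4.5 bound the value loss of these variants through the posterior covariance $\Sigma_k$ of the weights. For Dirichlet models, they argue that each answer adds Fisher information to the posterior precision, so that $\lambda_{\max}(\Sigma_k)$ decreases, and they propose stage-specific radii for that case. Monotonicity would also turn their bounds into guarantees that depend only on the prior. We ask what the best such guarantee is.

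The closest earlier work is in convex geometry. Observing independent exponential variables in Gaussian noise can inflate the covariance norm logarithmically (Klartag and Lehec 2024). Gao et al. (2026) show that a deterministic radial Gaussian reweighting of a worst-case isotropic body in $\mathbb R^n$ inflates it by order $n^{2/5}$. Our prior is fixed, and the inflation must occur for typical answers.

Noiseless comparisons cut the preference simplex by hyperplanes, as in the localization method of Kannan et al. (1995). Lee and Vempala (2018, Section 3.3) raised the possibility that in *every* decomposition of an isotropic body into thin needles by such cuts, a constant fraction of the needles has bounded variance. Elboim and Klartag (2022) found the exponent $1/4$ for long lines in large subsets of the cube. Our upper bound at $\alpha=1$ uses the same spherical-shell obstruction as theirs. Their lower bound uses overlapping random segments and does not give a sequence of cuts.

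Our main contribution is the lower bounds. At $\alpha=1$, we use spare coordinates to simulate a random matrix contraction, couple it to the unknown weights, and reveal its rows and columns in an order that concentrates variance in one direction. At $\alpha<1$, we use the log-convexity of the prior to isolate pairs of distant clusters.

Sections 2 and 3 give the setup and assumptions. Section 4 states the results, Section 5 treats three outcomes, and Section 6 lists open questions. Proofs are in the Supplementary Material.

## 2. Notation and Setup

A patient has a latent preference $\mathbf E$ in the probability simplex $\Delta\subset\mathbb R^d$, and utility $\mathbf E^\top\mathbf Y$ for an outcome vector $\mathbf Y$. Let $\mathbf H_1,\dots,\mathbf H_K$ be the increasing sequence of histories, with $\mathbf H_0$ empty. Write
$$\bar{\mathbf E}_k=\mathbb E[\mathbf E\mid\mathbf H_k],\qquad \Sigma_k=\operatorname{Cov}(\mathbf E\mid\mathbf H_k),\qquad\lambda_k=\lambda_{\max}(\Sigma_k).$$
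The Euclidean norm is $|\cdot|$, and $\sigma$ is the logistic function.

A *logistic comparison* has a binary answer with success probability $\sigma(x^\top\mathbf E)$. The loading $x\in\mathbb R^d$ may depend on earlier answers. A *choice question* offers finitely many profiles $z_w\in\mathbb R^d$, and the patient selects $w$ with probability proportional to $\exp(z_w^\top\mathbf E)$.

At the last stage, let $\mathbf y(a)=\mathbb E[\mathbf Y^*(a)\mid\mathbf H_K]$ be the mean potential outcome under action $a$. The three policies of Zitovsky et al. are as follows.

- The mean policy $\pi^{\rm opt}$ maximizes $\bar{\mathbf E}_K^\top\mathbf y(a)$.
- The modal policy $\pi^{\rm mod}$ picks the action with the highest posterior probability of maximizing $\mathbf E^\top\mathbf y(a)$.
- The robust policy $\pi^{\rm rob}$ maximizes $\min_{e\in\mathcal U}e^\top\mathbf y(a)$, where $\mathcal U=\Delta\cap\{\bar{\mathbf E}_K+\Sigma_K^{1/2}u:|u|\le\delta\}$.

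The value of a policy is $V(\pi)=\mathbb E[\mathbf E^\top\mathbf Y^*(\pi)]$.

Our lower bounds give more than a large variance. Call a distribution $\nu$ *$t$-split* if, for some unit vector $v$ and some $a\in\mathbb R$,
$$\nu(v^\top e<a-t)>2/5\quad\text{and}\quad\nu(v^\top e>a+t)>2/5 .$$
Its variance in direction $v$ is then at least $4t^2/5$.

## 3. Assumptions

- **(B1) Prior.** $\mathbf E\sim\operatorname{Dirichlet}(\alpha,\dots,\alpha)$, with $d\ge2$ and $\alpha>0$ known and fixed.
- **(B2) Log-concave instruments.** For each $k$, the law of $\mathbf H_k$ given $\mathbf E=e$ has a known density, with respect to a measure free of $e$, that is log-concave in $e$.
- **(B3) Single decision.** Only the last action affects the outcome, and it has at most $J$ options. For each option, $\mathbf Y^*(a)$ is independent of $\mathbf E$ given $\mathbf H_K$, and $\mathbf y(a)$ is known with $|\mathbf y(a)|\le M$.

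Under (B1), $\lambda_0=1/\{d(d\alpha+1)\}$. For smooth likelihoods, (B2) says that the observed information is positive semidefinite. It covers adaptive sequences of logistic comparisons, choice questions, and proportional-odds ratings with index linear in $\mathbf E$. Assumption (B3) is used only in Theorem 4.3. All posteriors are exact, so estimation error plays no role.

## 4. Constructions and Theoretical Guarantees

### 4.1. Inflation of Posterior Uncertainty

Define the upper rate $\psi_\alpha(d)$ and the lower rate $\underline\psi_\alpha(d)$ by the following table.

| | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| $\psi_\alpha(d)$ | $d$ | $\sqrt d$ | $\log^2d$ |
| $\underline\psi_\alpha(d)$ | $d$ | $\sqrt d/\log^2d$ | $\log^2d$ |

**Theorem 4.1.** *Assume (B1) and (B2). There is a constant $C$, depending only on $\alpha$, such that for all $k\le K$ and $u>0$,*
$$\mathbb E\lambda_k\le C\psi_\alpha(d)\lambda_0,\qquad P\Big\{\max_{k\le K}\lambda_k>u\,\psi_\alpha(d)\lambda_0\Big\}\le C/u .$$

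**Theorem 4.2.** *Assume (B1) and fix $\epsilon\in(0,1)$. There are $c>0$ and $d_0$, depending only on $(\alpha,\epsilon)$, such that for every $d\ge d_0$ some finite adaptive sequence of logistic comparisons has the following property. With probability at least $1-\epsilon$, the final posterior is $t$-split with $t^2=c\,\underline\psi_\alpha(d)\lambda_0$, and hence*
$$\lambda_K\ge\tfrac45c\,\underline\psi_\alpha(d)\lambda_0 .$$
*The same conclusion holds for a single, non-adaptive choice question.*

The law of total variance gives $\mathbb E\Sigma_k\preceq\Sigma_0$, so no fixed direction becomes more uncertain on average. In Theorem 4.2 the uncertain direction differs between patients. For $\alpha<1$, a constant fraction of the entire prior variance ends up in that one direction. For $\alpha>1$, the curvature of the log-prior prevents polynomial growth. The uniform prior lies between these regimes and has its own exponent.

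### 4.2. Consequences for the Uncertainty-aware Policies

Let $L^{\rm mod}$ and $L^{\rm rob}$ be the suprema of $V(\pi^{\rm opt})-V(\pi^{\rm mod})$ and $V(\pi^{\rm opt})-V(\pi^{\rm rob})$. The suprema run over all horizons, instruments and outcome models satisfying (B1)–(B3).

**Theorem 4.3.** *Let $J\ge3$ and $0<\delta\le1$. There are $c,C,d_0>0$, depending only on $\alpha$, such that for $d\ge d_0$,*
$$cM\frac{\sqrt{\underline\psi_\alpha(d)}}{d}\le L^{\rm mod}\le C\sqrt J\,M\frac{\sqrt{\psi_\alpha(d)}}{d},\qquad c\,\delta M\frac{\sqrt{\underline\psi_\alpha(d)}}{d}\le L^{\rm rob}\le C\delta M\frac{\sqrt{\psi_\alpha(d)}}{d}.$$
*The lower bounds hold with either instrument of Theorem 4.2, using outcome means that depend on the answers.*

Monotonicity of $\lambda_k$ would give a loss of order at most $1/d$. The true worst-case orders are $d^{-1/2}$ for $\alpha<1$, $d^{-3/4}$ up to a logarithm for $\alpha=1$, and $(\log d)/d$ for $\alpha>1$. The inflation therefore causes real loss of value, which no sharper analysis of the two policies can remove.

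**Remark 4.1 (The robust certificate).** Our example has $\mathbf y(\pi^{\rm rob})=0$ and positive loss. Hence the quadratic form in the first bound of Corollary 4.5 of Zitovsky et al. must be evaluated at $\mathbf y(\pi^{\rm opt})$, not at $\mathbf y(\pi^{\rm rob})$. For a single decision, their eigenvalue bound is unaffected.

### 4.3. Long Needles

**Corollary 4.4.** *Fix $\epsilon\in(0,1)$. There is $c>0$ such that, for all large $n$ and every $r>0$, the cube $[-1,1]^n$ has a finite partition by successive hyperplane cuts with two properties.*

1. *Every cell lies within distance $r$ of a line.*
2. *The cells whose uniform law has $\lambda_{\max}(\operatorname{Cov})\ge c\sqrt n/\log^2n$ carry a fraction at least $1-\epsilon$ of the volume.*

*Conversely, in every finite convex partition of the cube, the volume-weighted mean of $\lambda_{\max}(\operatorname{Cov})$ is at most $C\sqrt n$, with $C$ absolute.*

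The cube is isotropic after scaling by $\sqrt3$. So the property suggested by Lee and Vempala fails, however thin the cells are required to be.

## 5. Application to the BEST Setting

Monotonicity already fails for $d=3$, the dimension in BEST. Take the uniform prior, which Zitovsky et al. use in their misspecification experiment. Then $\lambda_0=1/12$. Ask whether $E_1>E_2$.

After either answer, the posterior is uniform on half of the triangle. A uniform triangle with vertices $v_i$ and centroid $m$ has covariance $\frac1{12}\sum_i(v_i-m)(v_i-m)^\top$. In the basis $(1,-1,0)/\sqrt2$, $(1,1,-2)/\sqrt6$, this gives
$$\Sigma_1=\frac1{12}\begin{pmatrix}1/3&\pm1/\sqrt{12}\\ \pm1/\sqrt{12}&1\end{pmatrix},\qquad\frac{\lambda_1}{\lambda_0}=\frac{4+\sqrt7}{6}\approx1.11 .$$
By continuity, a logistic comparison with a large enough loading also raises the eigenvalue for every patient. The softmax-normal prior of the main BEST simulation is outside (B1).

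## 6. Discussion

Under symmetric Dirichlet priors and log-concave instruments, a guarantee that holds for every questionnaire must pay the inflation factor of Section 4.1. Bounds based on $\Sigma_k$ should therefore be computed from the realized posterior, and stage-specific radii should not be assumed to shrink.

Three questions remain. First, we have not closed the $\log^2d$ gap at $\alpha=1$. Second, our instruments are finite, but we give no bound on their size or loadings. Short questionnaires, bounded loadings or fixed lists of binary items may permit less inflation. Third, Theorem 4.3 concerns one effective decision, and the accumulation of loss over several decisions needs a separate analysis.

## References

Bobkov, S. G. (2007). On isoperimetric constants for log-concave probability distributions. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1910, 81–88.

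Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Butler, E. L., Laber, E. B., Davis, S. M. and Kosorok, M. R. (2018). Incorporating patient preferences into estimation of optimal individualized treatment rules. *Biometrics* 74, 18–26.

Edelman, A. and Sutton, B. D. (2008). The beta-Jacobi matrix model, the CS decomposition, and generalized singular value problems. *Found. Comput. Math.* 8, 259–285.

Elboim, D. and Klartag, B. (2022). Long lines in subsets of large measure in high dimension. arXiv:2202.02836.

Gao, M., Ji, Z. and Liu, C. (2026). Optimal covariance inflation under Gaussian tilts. arXiv:2609.08930.

Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 541–559.

Klartag, B. and Lehec, J. (2024). Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324.

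Lee, Y. T. and Vempala, S. S. (2018). The Kannan–Lovász–Simonovits conjecture. arXiv:1807.03465.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Mézard, M., Mora, T. and Zecchina, R. (2005). Clustering of solutions in the random satisfiability problem. *Phys. Rev. Lett.* 94, 197205.

Zitovsky, J. P., Zou, Y., Wilson, L. and Kosorok, M. R. (2023). Latent utility Q-learning for preference-adaptive dynamic treatment regimes. arXiv:2307.12022.

---

# Supplementary Material: Proof of Theoretical Results

We use the representation $E_i=g_i/\sum_jg_j$, where the $g_i$ are independent $\operatorname{Gamma}(\alpha)$ variables. Their sum is independent of $\mathbf E$.

## S.1. Upper Bounds

We need three standard facts. The Prékopa–Leindler inequality states that nonnegative measurable functions with $h(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$ satisfy $\int h\ge(\int f\int g)^{1/2}$. Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance $\lambda$ is at most $\lambda^{-1/2}$ (Lovász and Vempala 2007, Lemma 5.5).

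The two parts of the next lemma are weak forms of inequalities of Bobkov (2007) and of Brascamp and Lieb (1976). We include the short proof.

**Lemma S1.** *Let $X$ have a compactly supported log-concave density $p$ on an affine subspace, and let $\lambda=\lambda_{\max}(\operatorname{Cov}X)$.*

*(a) $\lambda\le216\operatorname{sd}(|X|^2)$.*

*(b) If $p(e)=L(e)\prod_ie_i^{\alpha-1}$ on $\Delta$, with $L$ log-concave and $\alpha>1$, then $\lambda\le C\,\mathbb E[\max_iX_i^2]/(\alpha-1)$, with $C$ absolute.*

*Proof.* Let $v$ be a top unit eigenvector, and let $a<b$ be the $1/3$ and $2/3$ quantiles of $v^\top X$. The density bound gives $\lambda\le9(b-a)^2$. For a set $S$ of probability at least $8/9$, put $A=S\cap\{v^\top x\le a\}$ and $B=S\cap\{v^\top x\ge b\}$. Both have probability at least $2/9$, and they are at distance at least $b-a$. We apply Prékopa–Leindler with $f=p1_A$ and $g=p1_B$.

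(a) Let $|X|^2$ have mean $m$ and standard deviation $s$, and take $S=\{|x|^2\le m+3s\}$. By the parallelogram law, midpoints of $A$ and $B$ lie in $\{|x|^2\le m+3s-(b-a)^2/4\}$. This set therefore has probability at least $2/9$. Since $P(|X|^2<m-3s)\le1/9$, we get $(b-a)^2\le24s$.

(b) Take $S=\{\max_ix_i\le r\}$ with $r^2=9\,\mathbb E\max_iX_i^2$. On this convex set, $-\log p$ is strongly convex with parameter $(\alpha-1)/r^2$. We may thus take $h=p\exp\{-(\alpha-1)(b-a)^2/(8r^2)\}$. Then $\int h\ge2/9$ gives $(b-a)^2\le8r^2\log(9/2)/(\alpha-1)$. ∎

**Proof of Theorem 4.1.** Let $\tau\le K$ be a stopping time for the histories. Its posterior density is the prior density times a log-concave function.

For $\alpha<1$, the law of total variance gives $\mathbb E\lambda_\tau\le\operatorname{tr}\Sigma_0=(d-1)\lambda_0$.

For $\alpha=1$, Dirichlet moments give
$$\operatorname{Var}|\mathbf E|^2=\frac{4(d-1)}{(d+1)^2(d+2)(d+3)}\le\frac4{d^3}.$$
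Lemma S1(a), Jensen's inequality and the law of total variance yield $\mathbb E\lambda_\tau\le432\,d^{-3/2}$.

For $\alpha>1$, use Lemma S1(b) together with
$$\mathbb E\max_iE_i^2=\frac{\mathbb E\max_ig_i^2}{\mathbb E(\sum_ig_i)^2}\le C_\alpha\frac{\log^2d}{d^2}.$$

Since $\lambda_0\asymp d^{-2}$, taking $\tau=k$ proves the first claim. For the second, stop when $\lambda_k$ first exceeds the stated level, or at $K$, and apply Markov's inequality. ∎

## S.2. From Idealized Measurements to Questionnaires

Fix a compact set $\Omega$, which will be the simplex or the cube. Fix also a weakly open set $\mathcal O$ of probability measures on $\Omega$. By the portmanteau theorem, the $t$-split measures form such a set.

A *cut tree* on $\mathbb R^D$ is a finite binary tree whose internal nodes test the sign of a nonconstant affine function. Its leaves define convex cells. Let $\mu$ be a compactly supported probability measure on $\mathbb R^D$, and let $T$ be an affine map sending its support into $\Omega$. Define
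$$\mathcal V(\mu,T)=\sup\sum_{\text{cells }P}\mu(P)\,1\{T_\#\mu(\cdot\mid P)\in\mathcal O\}.$$
Here $T_\#$ is the push-forward, and the supremum runs over cut trees whose hyperplanes are $\mu$-null. This quantity has three properties.

- **(P1)** It is invariant under invertible affine changes of variable in $\mathbb R^D$.
- **(P2)** If $\mu$ has a density, then $\mathcal V(\mu,T)\ge\sum_P\mu(P)\mathcal V(\mu(\cdot\mid P),T)$ for every cut tree.
- **(P3)** Suppose the $\mu_h$ have densities and a common compact supporting set, $\mu_h\to\mu$ weakly, and $T_h\to T$. Then $\liminf\mathcal V(\mu_h,T_h)\ge\mathcal V(\mu,T)$.

Property (P1) is immediate, and (P2) follows by attaching trees to leaves. For (P3), fix a tree admissible for $\mu$. Its cells are $\mu$-continuity sets, so their masses converge. On cells of positive mass, the pushed-forward conditional laws converge weakly. Since $\mathcal O$ is open, every cell that counts for $\mu$ eventually counts for $\mu_h$.

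**Lemma S2.** *Let $\mu$ be the Dirichlet prior, viewed in the affine hull of $\Delta$. If $\mathcal V(\mu,\mathrm{id})>p$, then some finite adaptive sequence of logistic comparisons has its posterior in $\mathcal O$ with probability greater than $p$. So does some single choice question.*

*Proof.* Take a tree whose sum exceeds $p$. If it has no cuts, an uninformative question suffices. Otherwise, make all branches have the same length $K$ by repeating tests. On $\Delta$, affine functions are linear. For $w\in\{\pm1\}^K$, let $x_{w,k}^\top e$ be the function tested after the answers $w_1,\dots,w_{k-1}$, and let $P_w$ be the cell of $w$.

With loadings $sx_{w,k}$, the likelihood $\prod_k\sigma(sw_kx_{w,k}^\top e)$ tends to $1_{P_w}(e)$ almost everywhere as $s\to\infty$.

For the choice question, use the profiles $z_w=\sum_ks^{K+1-k}w_kx_{w,k}$. Suppose $e\in P_w$ lies on no hyperplane and $w'$ first differs from $w$ at position $k$. Then
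$$(z_w-z_{w'})^\top e=2s^{K+1-k}|x_{w,k}^\top e|+O(s^{K-k})\to\infty .$$
So these likelihoods have the same limits.

By dominated convergence, the answer probabilities converge. The posteriors for cells of positive mass converge in total variation. A large finite $s$ therefore suffices. ∎

**Lemma S3.** *Let $X\sim\mu$ have a density, and let $R$ be an affine map with nonconstant coordinates. If $g\ge0$ is measurable and $g(RX)\le\mathcal V(\operatorname{law}(X\mid RX),T)$ almost surely, then $\mathcal V(\mu,T)\ge\mathbb Eg(RX)$.*

*Proof.* A cut tree can locate $RX$ in the dyadic grid of side $2^{-j}$. By martingale convergence, the resulting conditional laws converge weakly to $\operatorname{law}(X\mid RX)$ almost surely. Apply (P2), (P3) and Fatou's lemma. ∎

For uniform priors, cut trees can simulate much more. Let $X$ be uniform on a convex body $\Omega$ of dimension $D$. A *protocol* maintains a hidden vector, initially $X$. It takes a bounded number of steps of the following two kinds, chosen measurably from earlier readings.

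- **Read** the exact value of a linear function of the hidden vector.
- **Append** to the hidden vector an independent vector that is uniform on a convex body.

Given the readings, the hidden vector is almost surely uniform on the compact convex set of values consistent with them. We require that the dimension of this set never exceed $D$.

**Lemma S4.** *For every protocol, $\mathcal V(\operatorname{law}(X),\mathrm{id})\ge P\{\operatorname{law}(X\mid\text{readings})\in\mathcal O\}$.*

*Proof.* A state of the protocol is a convex set $C$ of dimension $r\le D$, identified with a body in $\mathbb R^r$, together with the affine map $T$ that recovers $X$. Put
$$\mathcal W(C,T)=\mathcal V\big(\operatorname{Unif}(C\times[0,1]^{D-r}),T\big),$$
where $T$ ignores the added coordinates. We show by backward induction that the conditional probability of success is at most $\mathcal W$. At the final state, the tree with no cuts shows this. At the initial state, it is the claim.

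*Reading.* A function that is constant on $C$ changes nothing. Otherwise, choose coordinates $(z,s)$ in which $s$ is read, and let $C_s$ be the section of $C$ at $s$. Cut $C$ into slabs of width $h$ in $s$. For $s$ interior to its range, let $[s_h,s_h+h)$ be the slab containing it.

Stretching this slab to unit width turns it into $\{(z,u):z\in C_{s_h+hu},\ 0\le u<1\}$. As $h\to0$, the uniform law on this set converges to the uniform law on $C_s\times[0,1]$. The map becomes $T(z,s_h+hu)$, which converges to $T(z,s)$. By (P1) and (P3), the lower limit of $\mathcal W$ on these slabs is at least $\mathcal W(C_s,T(\cdot,s))$. Property (P2) and Fatou's lemma complete the step.

*Appending.* It suffices to prove, for every convex body $B\subset\mathbb R^{D-r}$, that
$$\mathcal W(C,T)\ge\mathcal V(\operatorname{Unif}(C\times B),T).$$
By (P3) we may assume that $B$ is a polytope. A scaled translate of $B$ fills some fraction $\theta>0$ of a cube.

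Any polytope can be cut by a fine grid so that at least half of its volume lies in whole cubes. Cut a copy of $B$ out of each whole cube, facet by facet. The leftover cells are again polytopes, so the operation can be repeated. After $j$ rounds starting from $[0,1]^{D-r}$, copies of $B$ cover all but $(1-\theta/2)^j$ of the volume. Apply (P1) and (P2), and let $j\to\infty$. ∎

Each informative reading thus frees one dimension, which can be reused for auxiliary randomness.

## S.3. The Construction for the Uniform Prior

Let $\mathcal B_{p,m}$ be the set of real $p\times m$ matrices of operator norm at most one. Let $Q$ be uniform on $\mathcal B_{p,m}$. For a unit vector $u\in\mathbb R^p$, let the columns of $U$ be an orthonormal basis of $u^\perp$, and put $r=Q^\top u$. The condition $Q^\top Q\preceq I$ is equivalent to $(U^\top Q)^\top(U^\top Q)\preceq I-rr^\top$. Hence, almost surely,
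$$Q=ur^\top+UQ'(I-rr^\top)^{1/2},\qquad Q'\in\mathcal B_{p-1,m}.\tag{1}$$

The Jacobian of this parametrization is $(1-|r|^2)^{(p-1)/2}$. So $Q'$ is uniform and independent of $r$. Also, $r$ has the law of the first $m$ coordinates of a uniform unit vector in $\mathbb R^{p+m+1}$.

For $b\neq0$, put $b'=(I-rr^\top)^{1/2}b$. Then $1-|b'|^2/|b|^2=(r^\top b)^2/|b|^2$ has the $\operatorname{Beta}(\frac12,\frac{p+m}2)$ law. For $p+m\ge3$ it follows that
$$\mathbb E\frac{|b|^2}{|b'|^2}=\frac{p+m-1}{p+m-2}.\tag{2}$$

The next procedure alternates columns and rows, as in Golub–Kahan bidiagonalization and its random-matrix versions (Edelman and Sutton 2008). Revealing rows alone would leave $|b|^2$ of the same order but spread over many hidden columns. The alternation removes those columns while reducing $|b|^2$ by a factor of only about $\sqrt q$.

**Lemma S5.** *Let $Q$ be uniform on $\mathcal B_{3q,q}$ with $q\ge2$, and let $Z=Qb_0$ for a fixed $b_0\ne0$. Fix a set $I$ of $q$ row indices. There is an adaptive sequence of linear readings of $Q$, including all rows outside $I$, after which $Q$ is uniform on a segment $S_I(Q)$. The corresponding segment of values of $Z$ has half-length $\ell$ satisfying*
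$$\mathbb E\big[|b_0|^2/\ell^2\big]\le6\sqrt q .$$

*Proof.* We maintain a representation
$$Z=z+F\tilde Qb.$$
Here $z$, $b$ and the isometry $F$ are determined by the readings, and $\tilde Q$ is conditionally uniform on some $\mathcal B_{p,m}$. On the set of matrices consistent with the readings, $\tilde Q$ is an invertible affine function of $Q$. So readings of $\tilde Q$ are readings of $Q$.

First read the $2q$ rows outside $I$, one at a time. By (1), each reading preserves the representation, replacing $F$ by $FU$ and $b$ by $b'$. The factors (2) multiply to $(4q-1)/(2q-1)\le3$. Now $\tilde Q$ is $q\times q$.

Suppose $\tilde Q$ is $j\times j$ with $j\ge2$. Choose a unit vector $v\perp b$, let the columns of $V$ be an orthonormal basis of $v^\perp$, and read $y=\tilde Qv$. The transpose of (1) gives
$$\tilde Qb=(I-yy^\top)^{1/2}Q''b'',\qquad b''=V^\top b,\qquad|b''|=|b|,$$
where $Q''$ is uniform on $\mathcal B_{j,j-1}$ and independent of $y$.

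Next read $r=Q''^\top u$ with $u=y/|y|$, and apply (1) to $Q''$. Since $(I-yy^\top)^{1/2}U=U$, we obtain
$$\tilde Qb=\sqrt{1-|y|^2}\,(r^\top b'')\,u+UQ'b',\qquad b'=(I-rr^\top)^{1/2}b''.$$
This restores the representation with a $(j-1)\times(j-1)$ matrix. The factor (2) for this step is $(2j-2)/(2j-3)$.

At $j=1$, $\tilde Q$ is uniform on $[-1,1]$, so $\ell=|b|$. Iterating conditional expectations gives
$$\mathbb E\frac{|b_0|^2}{\ell^2}\le3\prod_{j=2}^q\frac{2j-2}{2j-3}=\frac{3\cdot4^{q-1}}{\binom{2q-2}{q-1}}\le6\sqrt q.\qquad∎$$

We now transfer this segment to a cube.

**Lemma S6.** *Fix $\epsilon\in(0,1)$, let $q\ge q_0(\epsilon)$, and let $x$ be uniform on $[-1,1]^{3q}$. By appending one vector of dimension $3q^2$ and taking readings, one can reduce the hidden vector to a segment or a point. With probability at least $1-\epsilon$, $x$ is then uniform on a segment of squared half-length at least $\epsilon\sqrt q/(192\log q)$.*

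*Proof.* Append $Q$, uniform on $\mathcal B_{3q,q}$. Fix $b_0$ with $|b_0|^2=q/(4\log q)$, and put $\mathcal G=\{Q:\|Qb_0\|_\infty\le1/2\}$. A coordinate of a uniform unit vector in $\mathbb R^N$ exceeds $t$ in absolute value with probability at most $2e^{-Nt^2/2}$. With $N=4q+1$ and $t^2=(\log q)/q$, a union bound gives $P(\mathcal G^c)\le6/q$.

For each fixed $I$, let $\mathcal E_I$ be the event, determined by $Q$, that

- $Q\in\mathcal G$;
- at least half of the length of $S_I(Q)$ lies in $\mathcal G$;
- $\ell^2\ge\epsilon|b_0|^2/(12\sqrt q)$.

The expected fraction of $S_I(Q)$ outside $\mathcal G$ is $P(\mathcal G^c)$. Lemma S5 and two uses of Markov's inequality therefore give $P(\mathcal E_I)\ge1-18/q-\epsilon/2$.

The procedure first reads $w=x+Qb_0$. Let $\hat I$ consist of the first $q$ indices with $|w_i|\le1/2$. If there are fewer than $q$, read everything. Otherwise run Lemma S5 with $I=\hat I$.

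For every $Q\in\mathcal G$, the events $\{|w_i|\le1/2\}$ are conditionally independent and have probability exactly $1/2$. Hence $P(\hat I=I\mid Q)$ equals a constant $p_I$ on $\mathcal G$, and
$$\sum_Ip_I=P\{\operatorname{Bin}(3q,1/2)\ge q\}\to1.$$
Since $\mathcal E_I\subset\mathcal G$, we get $P(\mathcal E_{\hat I})=\sum_Ip_IP(\mathcal E_I)\ge1-\epsilon$ for large $q$.

At the end, $(x,Q)$ is uniform on
$$\{(w-Q'b_0,\,Q'):\ Q'\in S_{\hat I}(Q),\ \|w-Q'b_0\|_\infty\le1\}.$$
Every $Q'\in S_{\hat I}(Q)\cap\mathcal G$ satisfies the last constraint. For $i\in\hat I$, both $|w_i|$ and $|(Q'b_0)_i|$ are at most $1/2$. For $i\notin\hat I$, row $i$ was read, so $w_i-(Q'b_0)_i=x_i$. On $\mathcal E_{\hat I}$, the segment of values of $x$ thus has half-length at least $\ell/2$. ∎

**Lemma S7.** *Fix $\epsilon\in(0,1)$, let $n\ge n_0(\epsilon)$, and let $x$ be uniform on $[-1,1]^n$. Some protocol within dimension $n$ leaves $x$, with probability at least $1-\epsilon$, uniform on a segment of squared half-length at least $c\epsilon\sqrt n/\log^2n$. Here $c>0$ is absolute.*

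*Proof.* Let $q=\lfloor\sqrt{n/12}\rfloor$. Read all but $9q^2$ coordinates, and divide these into $3q$ blocks of size $3q$. Apply Lemma S6, with error probability $1/4$, to one block after another. A finished block and its auxiliary matrix together occupy at most one dimension. So from this point the dimension never exceeds $9q^2+3q^2\le n$.

The blocks are independent. With probability tending to one, at least $3q'$ of them succeed, where $q'=\lfloor q/2\rfloor$. Keep $3q'$ successful blocks and read the others. Then
$$x=x_0+\sum_{i=1}^{3q'}\xi_iv_i,$$
where $\xi$ is uniform on $[-1,1]^{3q'}$. The known vectors $v_i$ are orthogonal, with $|v_i|^2\ge\sqrt q/(768\log q)$.

Apply Lemma S6 to $\xi$ with error probability $\epsilon/2$. By orthogonality, the two lower bounds on squared length multiply. ∎

**Proof of Corollary 4.4.** Let $\mathcal O$ consist of the laws on the cube whose largest covariance eigenvalue exceeds $c\sqrt n/\log^2n$ and whose second is below $r^2/(n+1)^2$. This set is open. For small $c$, Lemma S4 and Lemma S7 with error $\epsilon/2$ give a cut tree whose cells in $\mathcal O$ have total mass above $1-\epsilon$.

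A convex body with identity covariance lies within $\sqrt{n(n+2)}$ of its centroid (Kannan et al. 1995, Theorem 4.1). So each cell in $\mathcal O$ lies within $r$ of its principal axis. Cut the other cells by a fine grid.

The converse follows from Lemma S1(a), the law of total variance, and $\operatorname{Var}|x|^2=4n/45$. ∎

## S.4. The Construction for $\alpha<1$

We first produce variables that are nearly random signs. Let $f_\alpha$ be the density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$.

**Lemma S8.** *Let $\alpha<1$ and $\eta\in(0,1)$. There are $m$ and $\tau>0$ such that, for independent $x_1,\dots,x_m\sim f_\alpha$, the event $S=\{\max_i|x_i-x_1|\le\tau\}$ has positive probability and $\mathbb E[(1-|x_1|)^2\mid S]\le\eta^2$. Given $S$, $x_1$ has a symmetric density.*

*Proof.* Take $m\ge1/(1-\alpha)$. The conditional density of $x_1$ is proportional to $f_\alpha\bar f_\tau^{\,m-1}$, where $\bar f_\tau(x)$ is the average of $f_\alpha$ over $[x-\tau,x+\tau]$. As $\tau\to0$, this function stays bounded on $|x|\le1-\eta/2$. Its integral tends to infinity by Fatou's lemma, because $\int f_\alpha^m=\infty$. So the conditional mass of $|x|\le1-\eta/2$ tends to zero. ∎

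The next proof obtains clusters by counting pairs at intermediate distances, an idea from the study of random satisfiability (Mézard et al. 2005).

**Lemma S9.** *There is an absolute $\eta>0$ with the following property. Let $\xi_1,\dots,\xi_k$ be independent, with a fixed symmetric density on $[-1,1]$ and $\mathbb E(1-|\xi_i|)^2\le\eta^2$. Then there are cut trees for which the law of $\xi$ given its cell is $0.4\sqrt k$-split with probability tending to one as $k\to\infty$.*

*Proof.* *Constants.* Let $h_2$ be the binary entropy in bits, and put $\kappa=\{1-h_2(0.45)\}/2$. Choose $\gamma\in(0,0.01]$ with $h_2(\gamma)\le\kappa/2$, and put $C_0=45/\sqrt\gamma$. Choose $\eta\le0.01$ with $C_0\le\eta^{-\kappa/4}$. For $n=\lfloor(1-\kappa)k/\log_2(1/\eta)\rfloor$ we have
$$\eta\,2^{(1-\kappa)k}\le\eta^{-n}\le2^{(1-\kappa)k},\qquad C_0^n\le2^{\kappa k/4}.$$
A ball of radius $R\sqrt n$ in $\mathbb R^n$ has volume at most $(5R)^n$.

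*Good points.* Let $G$ be an $n\times k$ matrix of independent $N(0,1/k)$ entries. Let $s=\operatorname{sign}\xi$, which is uniform on $\{\pm1\}^k$. Write $\operatorname{dist}$ for Hamming distance divided by $k$. Call $\xi$ *good* if both of the following hold.

1. $|\xi-s|\le2\eta\sqrt k$, $\ |G(\xi-s)|\le4\eta\sqrt n$ and $|G\xi|\le2\sqrt n$.
2. Every sign vector $s'$ with $|G(s-s')|\le9\eta\sqrt n$ has $\operatorname{dist}(s,s')\in[0,\gamma]\cup[0.45,0.55]$.

Condition 1 holds with probability tending to one by the law of large numbers. For condition 2, there are at most $2\cdot2^{(1-2\kappa)k}$ vectors $s'$ at a forbidden distance. For each of them, $G(s-s')$ is Gaussian with density at most $\gamma^{-n/2}$. So condition 2 fails with probability at most
$$2\cdot2^{(1-2\kappa)k}(C_0\eta)^n\le2\eta^{-1}2^{-3\kappa k/4}.$$
Fix a matrix $G$ with nonzero rows for which $P(\xi\text{ is not good})=o(1)$.

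*Clusters.* Use cuts to locate $G\xi$ in a grid of side $\eta$. The signs of two good points in the same grid cell satisfy $|G(s-s')|\le9\eta\sqrt n$. By condition 2, and because $2\gamma<0.45$, the relation $\operatorname{dist}(s,s')\le\gamma$ is an equivalence relation on the good points of a cell. Call its classes *clusters*.

Each cluster has probability at most $2^{-k+h_2(\gamma)k}\le2^{-(1-\kappa/2)k}$. Grid cubes containing the image of a good point lie in the ball of radius $3\sqrt n$. Their number is at most $(15/\eta)^n\le2^{(1-3\kappa/4)k}$. In each cell, list the cluster probabilities as $p_1\ge p_2\ge\cdots$. Then
$$\sum_{\text{grid cells}}p_1\le2^{-\kappa k/4}.\tag{3}$$

*Isolating pairs.* In a given cell, let $s^i$ be the sign vector of one point of cluster $i$. Every $\xi$ in cluster $i$ satisfies
$$s^i\cdot\xi\ge0.96k,\qquad|s^j\cdot\xi|\le0.12k\quad(j\ne i).\tag{4}$$
For $j=1,2,\dots$, as long as cluster $2j$ exists, test whether $(s^{2j-1}+s^{2j})\cdot\xi>k/2$. Stop at the first positive answer.

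By (4), the leaf $P$ that stops at $j$ contains the whole of clusters $2j-1$ and $2j$. Along the unit vector in direction $s^{2j-1}-s^{2j}$, these clusters lie at or above $0.42\sqrt k$ and at or below $-0.42\sqrt k$, respectively.

Put $m(P)=p_{2j}$ for such a leaf, and $m(P)=0$ for all other leaves. A leaf is $0.4\sqrt k$-split whenever $m(P)>\frac25\Pr(P)$. In each cell, $p_1-p_2+p_3-\cdots\le p_1$. So (3) gives
$$\sum_P\{\Pr(P)-2m(P)\}\le P(\xi\text{ is not good})+2^{-\kappa k/4}=o(1).$$
All terms are nonnegative, and a leaf with $m(P)\le\frac25\Pr(P)$ contributes at least $\Pr(P)/5$. Such leaves have total probability $o(1)$. ∎

## S.5. The Main Lower Bounds

**Proof of Theorem 4.2.** For $i\le d/2$, put
$$s_i=E_{2i-1}+E_{2i},\qquad x_i=(E_{2i-1}-E_{2i})/s_i.$$
By the gamma representation, the $x_i$ are independent with density $f_\alpha$, and they are independent of $s=(s_i)$.

For some $c_\alpha>0$, the following holds with probability tending to one:
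$$\#\{i:s_i\ge c_\alpha/d\}\ge d/4,\qquad\max_is_i\ge c_\alpha(\log d)/d.\tag{5}$$
The first statement follows from the law of large numbers, since $\sum_jg_j/d\to\alpha$. The second follows from $P\{\operatorname{Gamma}(2\alpha)>u\}\ge c e^{-2u}$ with $u=\frac14\log d$.

Given $s$, each $x_i$ is a linear function of $\mathbf E$. Suppose a subvector of $x$ is $t$-split and all its indices have $s_i\ge s_*$. For a unit vector $v$ supported on these indices, $v^\top x=\tilde v^\top\mathbf E$ with $|\tilde v|\le\sqrt2/s_*$. Hence
$$\mathbf E\text{ is }(s_*t/\sqrt2)\text{-split}.\tag{6}$$

Let $\mathcal O$ be the set of laws that are $t$-split with $t^2=c\,\underline\psi_\alpha(d)\lambda_0$. Recall that $\lambda_0\asymp d^{-2}$. By Lemma S2, it suffices to show that $\mathcal V>1-\epsilon$ for small $c$ and large $d$.

*Case $\alpha>1$.* Given $s$, the variable $x_i$ with the largest $s_i$ has a symmetric density. It is therefore $t_\alpha$-split for some $t_\alpha>0$. Combine (5), (6) and Lemma S3.

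*Case $\alpha=1$.* Use a protocol with $D=d-1$. Read $s$. On the event (5), keep $n=\lfloor d/4\rfloor$ variables $x_i$ with $s_i\ge c_\alpha/d$, and read the others. The kept vector is uniform on $[-1,1]^n$. Apply Lemma S7 with error $\epsilon/2$. The uniform law on a segment of half-length $\ell$ is $(\ell/6)$-split. So (6) and Lemma S4 give the claim.

*Case $\alpha<1$.* Take $\eta$ from Lemma S9, and $m$ and $S$ from Lemma S8. Condition on a value of $s$ satisfying (5). Divide $\lfloor d/4\rfloor$ variables with $s_i\ge c_\alpha/d$ into blocks of size $m$, discarding any remainder. Test the polytope $S$ in each block by cuts.

With probability tending to one, at least $k=\lfloor P(S)d/(8m)\rfloor$ blocks pass. Given the test results, the first coordinates of the first $k$ passing blocks satisfy the hypotheses of Lemma S9. Attach the tree from that lemma. By (6), the posterior of $\mathbf E$ is $c'd^{-1/2}$-split with probability $1-o(1)$, uniformly over such $s$. Lemma S3 completes the proof. ∎

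**Proof of Theorem 4.3.** Under (B3), the conditional value of action $a$ is $\bar{\mathbf E}_K^\top\mathbf y(a)$.

*Upper bounds.* Let $a^*$ be the optimal action and $a$ the robust action. Since $\bar{\mathbf E}_K\in\mathcal U$,
$$\bar{\mathbf E}_K^\top\mathbf y(a)\ge\min_{e\in\mathcal U}e^\top\mathbf y(a)\ge\min_{e\in\mathcal U}e^\top\mathbf y(a^*)\ge\bar{\mathbf E}_K^\top\mathbf y(a^*)-\delta M\sqrt{\lambda_K}.$$
The modal action is at least as good as $a^*$ with posterior probability at least $1/J$. As in Corollary 4.4 of Zitovsky et al., Cantelli's inequality bounds its conditional loss by $2M\sqrt{(J-1)\lambda_K}$. Take expectations and apply Theorem 4.1.

*Lower bounds.* Use an instrument from Theorem 4.2 with $\epsilon=1/4$. Put $N=\mathbb E[\,|\mathbf E|\mid\mathbf H_K]$. Since $\mathbb E|\mathbf E|^2=(\alpha+1)/(d\alpha+1)$, Markov's inequality gives $N\le C_\alpha/\sqrt d$ with probability at least $3/4$. So with probability at least $1/2$, this bound holds and the posterior $\nu$ is $t$-split.

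On the other histories, set every outcome to zero. On these histories, let $(v,a)$ witness the split, and write $U=v^\top\mathbf E$ and $\bar U=\mathbb E_\nu U$. Then $|\bar U|\le N$ and $4t/5\le\mathbb E_\nu|U|\le N$.

We take $\mathbf Y^*(\cdot)=\mathbf y(\cdot)$ to be a function of the history, so the independence in (B3) holds. Each nonzero outcome vector below has the form $\pm\theta(v-\beta\mathbf 1)$ with $|\beta|\le4N$. Its norm is at most $M$ when $\theta=M/(1+4C_\alpha)$.

For the robust policy, offer two actions:
$$\mathbf y(0)=0,\qquad\mathbf y(1)=\theta\{v-(\bar U-\delta t/2)\mathbf 1\}.$$
Action 1 has conditional value $\theta\delta t/2$. Let $A_-=\{U<a-t\}$ and $A_+=\{U>a+t\}$, and define
$$\phi=\frac25\Big\{\frac{1_{A_-}}{\nu(A_-)}-\frac{1_{A_+}}{\nu(A_+)}\Big\},\qquad e^*=\mathbb E_\nu[(1+\delta\phi)\mathbf E].$$
Because $|\phi|\le1$, $\mathbb E_\nu\phi=0$ and $\delta\le1$, we have $e^*\in\Delta$. Cauchy–Schwarz gives $z^\top(e^*-\bar{\mathbf E}_K)\le\delta(z^\top\Sigma_Kz)^{1/2}$ for every $z$, so $e^*\in\mathcal U$. Moreover $v^\top e^*\le\bar U-4\delta t/5$, so $e^{*\top}\mathbf y(1)<0$. The robust policy therefore picks action 0 and loses $\theta\delta t/2$.

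For the modal policy, change the signs of $(v,a)$ if necessary so that $\bar U\le a$. The posterior has a density and $U$ is nonconstant, so $U$ has a continuous law. Let $q_-$ and $q_+$ be its $0.3$ and $0.6$ quantiles. Then $q_+>a+t$, and $|q_\pm|\le N/0.3$ by Markov's inequality. Offer three actions:
$$\mathbf y(0)=0,\qquad\mathbf y(1)=\theta(v-q_+\mathbf 1),\qquad\mathbf y(2)=\theta(q_-\mathbf 1-v).$$
They are optimal with posterior probabilities $0.3$, $0.4$ and $0.3$. The modal policy picks action 1, whose conditional value is at most $-\theta t$. Action 0 has value zero, so the loss is at least $\theta t$.

Both losses occur with probability at least $1/2$. Since $t\asymp\sqrt{\underline\psi_\alpha(d)}/d$, the lower bounds follow. ∎
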